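# A short proof of the accuracy bound for nonparametric matrix regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a conditional class probability from a high-dimensional matrix predictor. The manuscript *Nonparametric learning with matrix-valued predictors in high dimensions* averages weighted hinge-loss classifiers with low-rank, two-way sparse coefficients. Its main theorem bounds the $L_1$ error of this average, assuming that the level sets are identifiable and that bounded members of the model approximate the optimal risk. The manuscript derives the theorem from fast convergence rates for the individual classifiers. We show that fast rates are unnecessary. Under the same assumptions, one uniform law of large numbers for half-spaces gives the same bound, with no additional logarithm. The proof uses no variance–mean inequality, metric entropy, chaining or peeling. Its only external ingredient is Warren's count of polynomial sign patterns.

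**Keywords:** matrix-valued predictors, probability estimation, weighted classification, level sets, uniform convergence.

## 1 Introduction

Consider $n$ independent copies of a pair $(\boldsymbol X,y)$, where $\boldsymbol X$ is a $d\times d$ matrix, such as a brain network, and $y$ is a binary label. The regression function $p(\boldsymbol X)=\mathbb P(y=1\mid \boldsymbol X)$ can be estimated by fitting a weighted classifier at each level $1/H,\dots,(H-1)/H$ and counting the positive votes. This reduction goes back to Langford and Zadrozny (2005) and Wang, Shen and Liu (2008). The manuscript named in the abstract, cited below as [NLM], applies it to linear classifiers whose coefficient matrices have rank at most $r$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. Under approximation and identifiability assumptions, its main result (Theorem 5.3) states that, with high probability,

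$$
\mathbb E_{\boldsymbol X}|\hat p-p|\le \frac1H+CH\,(t+a_n)^{\alpha/(2-\alpha)},\qquad t=\frac{r(s_1+s_2)\log d}{n}. \tag{1}
$$

Here $a_n$ is the approximation error and $\alpha\in(0,1]$ is the identifiability exponent.

The existing route to such bounds passes through a fast rate for each classifier. In [NLM] this rate is $(t+a_n)^{\alpha/(2-\alpha)}$, and it is stated without proof. The closest earlier analysis is that of Wang et al. (2008) for vector predictors. Lee, Li, Zhang and Wang (2021) also pass through fast rates in their theory of trace regression. Such rates are usually obtained by localization: a variance–mean inequality is combined with entropy bounds, a chaining inequality, and peeling over the size of the excess risk (Shen and Wong, 1994; Steinwart, Hush and Scovel, 2006).

Our starting point is that (1) needs only the *square root* of the fast rate. Discretization costs $1/(2H)$, and the errors of the classifiers are averaged. If each has error at most $\eta$, then the regression error is at most

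$$
\frac1{2H}+\eta\ \le\ \frac1H+2H\eta^2 .
$$

Ordinary uniform convergence gives $\eta^2\lesssim (t+a_n)^{\alpha}$ up to a logarithm, and $\alpha\ge\alpha/(2-\alpha)$. Absorbing the logarithm takes a few more lines.

The tools we use are classical. Symmetrization is due to Vapnik and Chervonenkis (1971), and the reduction of a bounded loss to its level sets is found in Vapnik (1998). Warren's theorem was applied to low-rank models by Srebro, Alon and Jaakkola (2004) and Khavari and Rabusseau (2021). Clipping the fitted function is standard for support vector machines (Chen, Wu, Ying and Zhou, 2004; Steinwart et al., 2006). Our contribution is to show that these tools suffice for (1). Sections 3 and 4 contain the entire proof.

**Notation.** We write $\mathbb 1\{\cdot\}$ for the $\{0,1\}$-valued indicator, $I(\cdot)=2\cdot\mathbb 1\{\cdot\}-1$ for its signed version, and $\Delta$ for the symmetric difference of sets. The symbols $\mathbb P_{\boldsymbol X}$ and $\mathbb E_{\boldsymbol X}$ refer to a test point, with the training data held fixed. For a function $g(\boldsymbol X,y)$, its population and sample means are $Pg$ and $P_ng$. We set $\varphi(u)=u\log(e/u)$, which is increasing and at least $u$ on $(0,1]$.

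## 2 The learning problem

Let $(\boldsymbol X_i,y_i)_{i=1}^n$ be i.i.d. in $\mathbb R^{d\times d}\times\{-1,1\}$. Let $d,H\ge2$ and $1\le r,s_1,s_2\le d$ be integers. Put $k=r(s_1+s_2)$, so that $t=k\log d/n$. The model is

$$
\mathcal F=\{\boldsymbol X\mapsto\langle \boldsymbol X,\boldsymbol B\rangle+b:\ b\in\mathbb R,\ \operatorname{rank}\boldsymbol B\le r,\ \boldsymbol B\text{ has at most }s_1\text{ nonzero rows and }s_2\text{ nonzero columns}\},
$$

and we write $\|f\|_F=\|\boldsymbol B\|_F$. This family is closed under negation and under addition of constants.

The loss chosen in [NLM] is the hinge loss $\ell(z)=(1-z)_+$. We allow any continuous non-increasing $\ell\colon\mathbb R\to[0,\infty)$ with $\ell(1)=0$, which also covers the $\psi$-loss. Section 5 removes the condition $\ell(1)=0$.

For $\pi\in\Pi=\{1/H,\dots,(H-1)/H\}$, let $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. The estimator of [NLM] is

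$$
\hat f_\pi\in\arg\min_{f\in\mathcal F}\Big\{P_n[w_\pi(y)\ell(yf)]+\lambda\|f\|_F^2\Big\},\qquad \hat S(\pi)=\{\hat f_\pi\ge0\},
$$

$$
\hat p(\boldsymbol X)=\frac1{2H}\sum_{\pi\in\Pi}I(\boldsymbol X\in\hat S(\pi))+\frac12 .
$$

The target at level $\pi$ is $S(\pi)=\{p\ge\pi\}$, with Bayes classifier $f_{\mathrm{bayes},\pi}=I(\boldsymbol X\in S(\pi))$. The surrogate risk and its excess are

$$
R_\pi(f)=P[w_\pi(y)\ell(yf)],\qquad \mathcal E_\pi(f)=R_\pi(f)-R_\pi(f_{\mathrm{bayes},\pi}).
$$

The following are Assumptions 2(i) and 3 of [NLM], imposed at all levels as in its main theorem.

**Assumption 1 (Approximation by bounded functions).** *There are constants $J>0$ and $M\ge1$ such that, for each $\pi\in\Pi$, some $f_\pi^*\in\mathcal F$ satisfies $\mathcal E_\pi(f^*_\pi)\le a_n$, $\|f_\pi^*\|_F\le J$, and $|f_\pi^*(\boldsymbol X)|\le M$ almost surely.*

**Assumption 2 (Identifiability).** *There are constants $C_0,\delta>0$ and $\alpha\in(0,1]$ such that, for each $\pi\in\Pi$ and each measurable $f$ with $\mathcal E_\pi(f)\le\delta$,*

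$$
\mathbb E_{\boldsymbol X}\big|I(f\ge0)-f_{\mathrm{bayes},\pi}\big|\le C_0\,\mathcal E_\pi(f)^\alpha .
$$

The constant $M$ expresses the requirement in [NLM] that the approximating functions be bounded. Section 5 treats the weaker reading in which only $\|f^*_\pi\|_F$ is bounded. The predictor $\boldsymbol X$ need not be bounded.

Assumption 2 presupposes $\mathcal E_\pi\ge0$, which is automatic for the hinge loss. With $K=\max(C_0/2,\delta^{-\alpha})$, the assumption gives

$$
\mathbb P_{\boldsymbol X}\big(\{f\ge0\}\,\Delta\, S(\pi)\big)\le K\,\mathcal E_\pi(f)^\alpha\quad\text{for every measurable }f, \tag{2}
$$

because the right side exceeds one when $\mathcal E_\pi(f)>\delta$.

Below, $C$ and $C_1$ denote constants that depend only on $\ell,\alpha,K,J,M$ and a tuning constant $c_0$. They do not depend on $n,d,r,s_1,s_2$ or $H$.

## 3 From level sets to regression

We begin with two facts that involve no sampling. The first bounds the regression error by the average error of the level sets.

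**Lemma 1 (Averaging).** *For any measurable sets $\hat S(\pi)$,*

$$
\mathbb E_{\boldsymbol X}|\hat p-p|\le\frac1{2H}+\frac1H\sum_{\pi\in\Pi}\mathbb P_{\boldsymbol X}\big(\hat S(\pi)\,\Delta\, S(\pi)\big).
$$

*Proof.* We have $\hat p=\frac1{2H}+\frac1H\sum_\pi\mathbb 1\{\boldsymbol X\in\hat S(\pi)\}$. With $S(\pi)$ in place of $\hat S(\pi)$, this expression is the midpoint of a grid interval containing $p(\boldsymbol X)$, so it is within $1/(2H)$ of $p(\boldsymbol X)$. Apply the triangle inequality. ∎

The second fact is needed only to remove a logarithm when $\alpha=1$.

**Lemma 2 (Resolution).** *Under Assumption 2, $H^{2\alpha-1}\le K\ell(-1)^\alpha$.*

*Proof.* The sets $\{|p-\pi|\le1/H\}$, $\pi\in\Pi$, cover the matrix space. Hence one of them, say $A$ at level $\pi$, has probability $q\ge1/H$. Reversing the sign of $f_{\mathrm{bayes},\pi}$ on $A$ produces the excess risk

$$
\ell(-1)\,\mathbb E_{\boldsymbol X}\big[|p-\pi|\mathbb 1_A\big]\le\ell(-1)\,q/H.
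$$

By (2), $q\le K(\ell(-1)q/H)^\alpha$. Therefore $H^{2\alpha-1}\le H^\alpha q^{1-\alpha}\le K\ell(-1)^\alpha$. ∎

## 4 Large-margin learning without localization

### 4.1 Uniform convergence for matrix classifiers

The training data enter the proof through one random variable,

$$
D=\sup_{A\in\mathcal A}|(P_n-P)\mathbb 1_A|,\qquad \mathcal A=\big\{\{y=j,\ f(\boldsymbol X)>0\}: j=\pm1,\ f\in\mathcal F\big\}.
$$

It does not involve $\pi$, so no union bound over levels is needed. We control it with the following count (Warren, 1968, Theorem 3):

> If $q\ge m$, then $q$ real polynomials of degree at most two in $m$ variables realize at most $(8eq/m)^m$ sign vectors in $\{-1,1\}^q$.

**Lemma 3 (Uniform convergence).** *If $t\le1$, then $D\le5\sqrt{\varphi(t)}$ with probability at least $1-e^{-nt}$.*

*Proof.* We first count the subsets that $\mathcal A$ cuts out of $2n$ given points. Each coefficient matrix is supported on one of at most $d^{k}$ blocks of size $s_1\times s_2$. On that block it equals $\boldsymbol U\boldsymbol V^T$, with $\boldsymbol U\in\mathbb R^{s_1\times r}$ and $\boldsymbol V\in\mathbb R^{s_2\times r}$. The values $f(\boldsymbol X_i)$ are thus polynomials of degree at most two in the $m=k+1$ variables $(\boldsymbol U,\boldsymbol V,b)$. Lowering $b$ slightly makes all these values nonzero without changing which are positive. Since $k\le n/\log2<2n$, we have $m\le 2n$, and Warren's theorem bounds the number of subsets by

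$$
N=2d^k(16en/m)^m .
$$

We have $\log4\le nt$ and $m\le3nt$, and $u\mapsto u\log(16en/u)$ increases on $(0,16n]$. Hence

$$
\log(2N)\le2nt+3nt\log\frac{16e}{3t}\le11\,n\varphi(t).
$$

Next let $Z_i=(\boldsymbol X_i,y_i)$, let $Z_i'$ be independent copies, and let $\sigma_i$ be independent uniform signs. For $\theta>0$,

$$
\mathbb E e^{\theta nD}\le\mathbb E\sup_{A\in\mathcal A}\exp\Big(\theta\Big|\sum_{i=1}^n\sigma_i\big(\mathbb 1_A(Z_i)-\mathbb 1_A(Z_i')\big)\Big|\Big)\le2N(\cosh\theta)^n\le2Ne^{n\theta^2/2}.
$$

The first step uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second conditions on the $2n$ points and replaces the supremum by a sum. Markov's inequality gives $\mathbb P(D>\theta)\le2Ne^{-n\theta^2/2}$, which is at most $e^{-nt}$ for $\theta=5\sqrt{\varphi(t)}$. ∎

The suprema above are measurable. Indeed, every indicator in $\mathcal A$ is a pointwise limit of indicators with rational $(\boldsymbol U,\boldsymbol V,b)$: let the intercepts converge from below, more slowly than the matrices.

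### 4.2 Level set estimation

The same variable $D$ controls all the weighted classifiers at once.

**Theorem 4.1 (Simultaneous accuracy of the level sets).** *Suppose Assumptions 1 and 2 hold and $\lambda\ge0$. Put $L=\ell(-M)$. Almost surely, for all $\pi\in\Pi$,*

$$
\mathbb P_{\boldsymbol X}\big(\hat S(\pi)\,\Delta\,S(\pi)\big)\le K\,(a_n+\lambda J^2+2LD)^\alpha .
$$

*Proof.* Let $\ell_L=\min(\ell,L)$. For $f\in\mathcal F$,

$$
w_\pi(y)\ell_L(yf(\boldsymbol X))=\sum_{j=\pm1}w_\pi(j)\int_0^L\mathbb 1\{y=j,\ \ell(jf(\boldsymbol X))>s\}\,ds .
$$

The loss is continuous, non-increasing and tends to zero. So for $s>0$ the set $\{z:\ell(z)>s\}$ is empty or a half-line $(-\infty,c)$. Since $c-jf\in\mathcal F$, each event under the integral is empty or belongs to $\mathcal A$. The two weights sum to one, and therefore

$$
\big|(P_n-P)[w_\pi\ell_L(yf)]\big|\le LD\qquad\text{for all }f\in\mathcal F,\ \pi\in\Pi. \tag{3}
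$$

Let $\bar f_\pi$ be $\hat f_\pi$ clipped to $[-1,1]$. Then $\{\bar f_\pi\ge0\}=\hat S(\pi)$. Moreover $\ell(y\bar f_\pi)\le\ell_L(y\hat f_\pi)$, because $\ell(1)=0$ and $\ell(-1)\le L$. Thus

$$
\begin{aligned}
R_\pi(\bar f_\pi)\le P[w_\pi\ell_L(y\hat f_\pi)]
&\le P_n[w_\pi\ell(y\hat f_\pi)]+LD\\
&\le P_n[w_\pi\ell(yf^*_\pi)]+\lambda J^2+LD\\
&\le R_\pi(f_\pi^*)+\lambda J^2+2LD .
\end{aligned}\tag{4}
$$

The first line uses (3), and the second uses the definition of $\hat f_\pi$. The third uses (3) again, since $\ell(yf_\pi^*)=\ell_L(yf_\pi^*)$ almost surely. Subtract $R_\pi(f_{\mathrm{bayes},\pi})$ and apply (2) to $\bar f_\pi$. ∎

### 4.3 Nonparametric matrix regression

We can now prove Theorem 5.3 of [NLM].

**Theorem 4.2 (Accuracy of the regression estimator).** *Suppose Assumptions 1 and 2 hold, and let $0\le\lambda\le c_0t^{1/(2-\alpha)}$. With probability at least $1-e^{-nt}=1-d^{-r(s_1+s_2)}$,*

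$$
\mathbb E_{\boldsymbol X}|\hat p-p|\le\frac1H+CH\left(\frac{r(s_1+s_2)\log d}{n}+a_n\right)^{\alpha/(2-\alpha)} .
$$

*Proof.* Put $x=t+a_n$. The left side is at most one, so we may assume $x\le1$. Then $\lambda\le c_0\sqrt{\varphi(x)}$ and $a_n\le\sqrt{\varphi(x)}$. By Lemmas 1 and 3 and Theorem 4.1, with probability at least $1-e^{-nt}$,

$$
\mathbb E_{\boldsymbol X}|\hat p-p|\le\frac1{2H}+\eta,\qquad \eta=C_1\big(x\log(e/x)\big)^{\alpha/2}. \tag{5}
$$

If $\eta\le1/(2H)$, we are done. Suppose instead that $2H\eta>1$.

If $\alpha<1$, then $\alpha>\alpha/(2-\alpha)$, and so

$$
\eta\le2H\eta^2=2C_1^2H\big(x\log(e/x)\big)^{\alpha}\le CHx^{\alpha/(2-\alpha)} .
$$

If $\alpha=1$, then $H\le K\ell(-1)$ by Lemma 2, and so

$$
\eta\le4H^2\eta^3\le4K\ell(-1)C_1^3\,H\big(x\log(e/x)\big)^{3/2}\le CHx .\qquad∎
$$

The permitted penalties include the choice $\lambda\asymp t^{1/(2-\alpha)}$ of [NLM]. The failure probability printed there is $C\exp(-a_n\lambda^{2-\alpha})$, where $a_n$ appears to be a misprint for a constant multiple of $n$. Our failure probability is at most $\exp(-cn\lambda^{2-\alpha})$ with $c=c_0^{\alpha-2}$. This proves the corrected version, and also the printed one once $a_n\le cn$.

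**Remark.** Lemma 2 can be replaced by a textbook inequality whose proof uses chaining. If $\mathcal A$ has VC dimension $V$, then $\mathbb ED\le C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). The count in Lemma 3 gives $V<m$ or $2^V\le2d^k(8eV/m)^m$, so $V\le Ck\log d$. The bounded differences inequality then gives $D\le C\sqrt t$ with probability at least $1-e^{-nt}$. The logarithm disappears from (5), and the step $\eta\le2H\eta^2$ covers every $\alpha\in(0,1]$.

## 5 Extension to unbounded approximants and other losses

Theorem 4.2 does not rely on this section. Here we examine two broader readings of the hypotheses of [NLM]. The first keeps the bound on $\|f_\pi^*\|_F$ and drops the bound on the values of $f^*_\pi$.

**Proposition 1 (Unbounded approximants).** *If the condition $|f_\pi^*|\le M$ is deleted from Assumption 1, the bound of Theorem 4.2 holds with probability at least $1-e^{-nt}-\sqrt{a_n}$.*

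*Proof.* Again assume $x\le1$. Take $L=\ell(-1)$, so that $\ell_L(yf)$ is exactly the loss of $f$ clipped to $[-1,1]$. The last line of (4) acquires the additional term

$$
T_\pi=P_n\big[w_\pi\,(\ell-\ell_L)(yf_\pi^*)\big]\ge0 .
$$

The clipped $f_\pi^*$ has nonnegative excess risk, so $\mathbb ET_\pi\le a_n$. By Markov's inequality, the average $T$ of the $T_\pi$ is at most $\sqrt{a_n}$ with probability at least $1-\sqrt{a_n}$. By concavity, the average level set error is at most $K(a_n+\lambda J^2+2LD+T)^\alpha$. Since $\sqrt{a_n}\le\sqrt{\varphi(x)}$, we recover (5), and the rest of the proof is unchanged. ∎

The failure probability still tends to zero when $d\to\infty$ and $a_n\to0$, which is more than the printed probability in [NLM] requires. An exponentially small failure probability, however, is impossible under this reading.

**Example 1 (A rare outlier).** Take the hinge loss, $H=4$, $r=s_1=s_2=1$ and $d=\lceil e^{\sqrt n}\rceil$. Let all entries of $\boldsymbol X$ vanish except $X_{11}=\xi$. Let $(\xi,y)$ equal $(-5n,1)$ with probability $n^{-2}$, and otherwise $(1,1)$ or $(-1,-1)$ with equal probabilities. The labels are deterministic, so Assumption 2 holds with $\alpha=1$ and $C_0=8$. The function $f_\pi^*=\xi$ has norm one and excess risk at most $a_n=(5n+1)/n^2$.

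With probability asymptotic to $1/n$, the sample contains the outlier. On this event, suppose that $\hat f_\pi=\beta\xi+b$ classifies both $\xi=1$ and $\xi=-1$ correctly. Then $\beta>0$. Decreasing $\beta$ lowers the outlier's contribution to the objective at rate at least $5/4$. It raises the remaining loss at rate at most $1$ and does not raise the penalty. This contradicts minimality.

It follows that $\hat p$ is no larger at $\xi=1$ than at $\xi=-1$, so $\mathbb E_{\boldsymbol X}|\hat p-p|\ge(1-n^{-2})/2$. The right side of (1) tends to $1/4$. Thus (1) fails with probability at least of order $1/n$, which eventually exceeds $Ce^{-cnt}$ for any fixed $C,c>0$.

The second reading allows losses that do not vanish at one, such as the logistic and exponential losses. For these, Assumption 2 is very restrictive, since it requires a $\{-1,1\}$-valued function to minimize the surrogate risk.

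**Proposition 2 (Other losses).** *Under Assumptions 1 and 2, Theorem 4.2 holds for every continuous non-increasing loss $\ell\ge0$.*

*Proof.* Subtracting a constant, we may assume $\inf\ell=0$. Only the case $\ell(1)>0$ is new. Choose $v>1$ with $\ell(v)\le\ell(1)/2$.

If $\mathbb P_{\boldsymbol X}(p\ge1/2)>0$, take $\pi=1/H$ and multiply $f_{\mathrm{bayes},\pi}$ by $v$ on $\{p\ge1/2\}$. Otherwise do the same on $\{p<1/2\}$ with $\pi=1-1/H$. On the modified set, the change in conditional risk is at most $-\ell(1)/8+\ell(-v)/H$. Since $\mathcal E_\pi\ge0$, we obtain $H\le H_0:=8\ell(-v)/\ell(1)$.

Choose a constant $u\ge M$ with $K\ell(u)^\alpha\le1/(4H_0)$. In the proof of Theorem 4.1, clip to $[-u,u]$ and take $L=\ell(-u)$. Inequality (3) still holds, and $\ell(y\bar f_\pi)\le\ell_L(y\hat f_\pi)+\ell(u)$. For $x\le1$, on the event of Lemma 3, this gives

$$
\mathbb E_{\boldsymbol X}|\hat p-p|\le\frac1{2H}+\frac1{4H_0}+C\varphi(x)^{\alpha/2}.
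$$

The right side is at most $1/H$ when $x$ is below a positive constant. For larger $x$, the bound (1) is trivial once $C$ is large enough. ∎

## 6 Discussion

The regression theorem of [NLM] follows from uniform convergence at the ordinary square-root rate. We bypass the fast rates for single classifiers in its Theorems 5.1 and 5.2 and do not reprove them. Nor do we address the bound of Lee et al. (2021), which has a different form and different assumptions.

The intermediate bound (5) also gives additional information. Its proof needs only $t+a_n\le1$ and $0\le\lambda\le c_0\sqrt t$, so the penalty can be chosen without knowing $\alpha$. Its statistical term carries no factor $H$. Suppose $t\to0$, $a_n\lesssim t$, and both assumptions hold with fixed constants along grids with $H\ge\varphi(t)^{-\alpha/2}$. Then (5) gives the rate $(t\log(e/t))^{\alpha/2}$, whereas optimizing (1) over $H$ gives the slower rate $t^{\alpha/(4-2\alpha)}$. By Lemma 2, such growing grids are possible only if $\alpha\le1/2$. The same restriction applies to the consistency corollary in [NLM].

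## References

[NLM] *Nonparametric learning with matrix-valued predictors in high dimensions.* Manuscript.

Chen, D.-R., Wu, Q., Ying, Y. and Zhou, D.-X. (2004). Support vector machine soft margin classifiers: error analysis. *Journal of Machine Learning Research* 5, 1143–1175.

Khavari, B. and Rabusseau, G. (2021). Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *Proceedings of AISTATS*, PMLR R5, 198–205.

Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.

Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. *Annals of Statistics* 22, 580–615.

Srebro, N., Alon, N. and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *Advances in Neural Information Processing Systems* 17, 1321–1328.

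Steinwart, I., Hush, D. and Scovel, C. (2006). An oracle inequality for clipped regularized risk minimizers. *Advances in Neural Information Processing Systems* 19.

Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* 95, 149–167.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.
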